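# Consistency of Diffeomorphic Information Estimation via a Likelihood Sandwich

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diffeomorphic Information Neural Estimator (**DINE**) of Duong and Nguyen estimates conditional mutual information by fitting normalizing flows. Its main guarantee is consistency for sufficiently expressive models. The existing proof depends on a universal approximation theorem and a uniform law of large numbers. We give a short, self-contained proof that uses neither. Each maximized likelihood is trapped between the likelihood of one explicit Gaussian mixture and, up to a subexponential factor, the likelihood of the true density. As an application, the same bound yields consistency of the log-determinant estimator **DINE-Gaussian** for sufficiently expressive models, a case that the original argument does not reach.

## 1 Introduction

Conditional Mutual Information (CMI) measures the dependence that remains between two random vectors once a third is known. It is a signed sum of three conditional entropies, so it can be estimated by fitting densities and combining their log-likelihoods, as McAllester and Stratos (2020) do for Mutual Information (MI).

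Duong and Nguyen (2023) use conditional normalizing flows for this purpose, and their Theorem 1 asserts that the resulting estimator is consistent. The proof follows the pattern of Belghazi et al. (2018). Universal approximation places a population optimum near the truth, and uniform convergence places the empirical optimum near the population one. Later flow-based MI estimators are also justified by assuming or quoting universality (Butakov et al. 2024; Ni and Lotz 2025; Chen et al. 2025). Most of the work in these arguments lies in the imported results.

**Present work.** We bound each maximized likelihood directly. A lower bound needs only one good competitor. A Gaussian mixture with a common variance will do, and the **DINE** architecture represents it *exactly*, with affine networks. An upper bound needs only the fact that likelihood ratios have mean at most one.

**Contributions.**

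- We prove the consistency theorem, including the existence of expressive models, from two elementary lemmas. A finite-sample bound comes with the proof.
- We extend the theorem to **DINE-Gaussian** by applying the upper bound to the average of two flows.
- We show by example that, for a base distribution independent of the conditioning variable, expressiveness is a real restriction on the data.

## 2 Background

This section fixes the notation and recalls the flows.

The letter $W$ stands for any of $X$, $Y$ and $(X,Y)$. True densities are written $p$ and model densities $q$. The average over $n$ i.i.d. samples is $P_n$. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2\mathbf I)$ in any dimension, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function.

### 2.1 Conditional Mutual Information

With $\ell_W=\mathbb E\ln p(W|Z)$, the CMI is

$$I=I(X,Y|Z)=\ell_{XY}-\ell_X-\ell_Y .$$

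The error of a conditional density $q$ is its Kullback–Leibler divergence

$$D_W(q)=\ell_W-\mathbb E\ln q(W|Z).$$

### 2.2 Conditional Flows

**Definition 1** (Conditional flow). A flow is a continuous map $\tau(w;z)\in\mathbb R^m$, $w\in\mathbb R^m$, whose coordinate $\tau_i$ depends only on $(w_{\le i},z)$ and is a bijection of $\mathbb R$ in $w_i$, with continuous derivative $\partial_i\tau_i>0$. Its density is

$$q_\tau(w|z)=\prod_{i=1}^m\varphi(\tau_i)\,\partial_i\tau_i. \tag{1}$$

Integrating out $w_m,\dots,w_1$ in turn shows that $q_\tau(\cdot|z)$ has mass one.

The flows of Duong and Nguyen, which we call *neural flows*, take $\tau_i=\Phi^{-1}\circ F_i$, where $F_i$ is the distribution function of a Gaussian mixture. Thus

$$q_\tau(w|z)=\prod_{i=1}^m\sum_{j=1}^k\pi_{ij}\,\varphi_{\sigma_{ij}}(w_i-\mu_{ij}). \tag{2}$$

The softmax logits of the weights, the means and the log-variances are ReLU networks of $(w_{<i},z)$.

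## 3 The Estimator

A *model* consists of conditional densities $q_\theta(w|z)$, $\theta\in\Theta$, for each of the three choices of $W$. We use the assumptions of the original proof.

- **(A1)** $(X,Y,Z)$ has a compactly supported density, and the three $\ell_W$ are finite.
- **(A2)** $\Theta\subset\mathbb R^c$ is compact, with $\|\theta\|\le K$. On the support of the data, $\ln q_\theta$ is bounded and $L$-Lipschitz in $\theta$.

Finiteness of $\ell_W$ is implicit in the original proof, which approximates $\ln p$ in mean by bounded functions. Neural flows satisfy (A2) on every compact $\Theta$, because $\tau_i$ and $\partial_i\tau_i>0$ are locally Lipschitz in $(\theta,w,z)$.

**Definition 2** (**DINE**). Put $\hat\ell_W=\max_{\theta\in\Theta}P_n\ln q_\theta(W|Z)$ and

$$I_n=\hat\ell_{XY}-\hat\ell_X-\hat\ell_Y .$$

This is the quantity analysed in the proofs of Duong and Nguyen, where the three maximizations do not constrain one another. The variants that fit the marginal flows first and then freeze them are treated in Section 5.

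**Definition 3** (Expressiveness). A model is *$\eta$-expressive* if, for each $W$, it contains a density $q^\circ$ with $D_W(q^\circ)\le\eta$.

## 4 Theoretical Properties

We now state the two halves of the sandwich and their consequences. All proofs are in the Supplementary Material.

### 4.1 Consistency

The first lemma supplies the competitor.

**Lemma 1** (An explicit competitor). *For each $W$ and each $\eta>0$, there is a neural flow $\tau$, all of whose networks are affine maps, with $D_W(q_\tau)\le\eta$.*

The second says that a fitted density cannot beat the true one by much.

**Lemma 2** (Likelihood ceiling). *For every family of conditional densities satisfying (A2) and every $t>0$,*

$$\Pr\big[\hat\ell_W\ge P_n\ln p(W|Z)+t\big]\le e^L(1+2Kn)^c\,e^{-nt}.$$

*In particular, $\limsup_n\hat\ell_W\le\ell_W$ almost surely.*

These give the main theorem.

**Theorem 1** (Consistency of **DINE**).

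*(a) For every $\eta$-expressive model, almost surely*

$$I-\eta\le\liminf_n I_n\le\limsup_n I_n\le I+2\eta .$$

*(b) For every $\eta>0$, the model made of three neural flows is $\eta$-expressive once it has enough units and mixture components and $\Theta$ contains a large enough ball about the origin.*

*Hence, given $\epsilon>0$, every sufficiently large such model has the following property: almost surely there is an $N$ with $|I_n-I|\le\epsilon$ for all $n\ge N$.*

As in any strong law, $N$ depends on the sample sequence.

### 4.2 Sample Complexity

Lemma 2 holds for every $n$, so the sandwich also has a finite-sample form.

**Corollary 1** (Finite samples). *Suppose the model is $\eta$-expressive and, on the data, the true and model conditional log-densities lie in $[-M,M]$. Then for $0<\delta<1$, with probability at least $1-\delta$,*

$$|I_n-I|\le2\eta+3M\sqrt{\frac{2\ln(9/\delta)}n}+\frac{2\big(L+c\ln(1+2Kn)+\ln(9/\delta)\big)}n .$$

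The number of parameters enters at order $c\ln n/n$, against $\sqrt{c\ln n/n}$ in Theorem 2 of Duong and Nguyen. Their proof of that theorem, however, needs the bound $M$ only for the model.

### 4.3 Comparison with Earlier Proofs

The original proof quotes universality of autoregressive flows in the strong form $\mathbb E|\ln p-\ln q_\theta|\le\epsilon/3$. It then introduces population maximum likelihood parameters, and needs two-sided convergence of $P_n\ln q_\theta$ uniformly in $\theta$.

Here no network has to approximate anything, and there is no population optimum. For each $W$, the law of large numbers is applied to just two fixed functions, $\ln p$ and $\ln q^\circ$. Beyond basic probability and Fatou's lemma, Theorem 1 imports one fact: $f*\varphi_\sigma\to f$ almost everywhere as $\sigma\to0$, for integrable $f$ (Folland 1999, Theorem 8.15).

The ingredients have precedents. Lemma 2 is the "no-hypercompression" inequality (Barron 1985; Grünwald 2007) applied on a net, a standard device in likelihood theory (Wong and Shen 1995). Gaussian gates with a common covariance are known to be softmax gates (Nguyen et al. 2021, Lemma 1). Norets (2010) and Norets and Pelenis (2014) prove Kullback–Leibler approximation by such mixtures under regularity conditions on $p$. On a compact support, our proof replaces those conditions by a positive floor and Fatou's lemma.

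## 5 Application to DINE-Gaussian

### 5.1 Context

The main text of Duong and Nguyen adopts a closed-form estimator by default. It is not a difference of three separately maximized likelihoods, so their proof does not cover it. We prove the theorem under this reading too.

**Definition 4** (**DINE-Gaussian**). Fit neural flows $\hat\tau_X,\hat\tau_Y$ separately by maximum likelihood over compact parameter sets. Let $\hat S$ be the sample covariance of $\hat U=(\hat\tau_X(X;Z),\hat\tau_Y(Y;Z))$. The estimate is

$$I_n^{\mathcal N}=G(\hat S),\qquad G(S)=\frac12\ln\frac{\det S_X\det S_Y}{\det S},$$

where $S_X,S_Y$ are the diagonal blocks of $S$.

The corresponding joint model says that, given $Z$, the pair $(\tau_X(X;Z),\tau_Y(Y;Z))$ follows a *base* $\mathcal N(0,\Sigma)$. Here $\Sigma$ is positive definite, has identity diagonal blocks, and does not depend on $Z$.

**Related works.** Butakov et al. (2024) bound the population error of $G$ for fixed flows. Step 1 of our proof is the conditional version of their identity. They also point out that Gaussian marginals alone do not determine MI. Convergence of fitted triangular maps is studied by Irons et al. (2022). Our Lemma 3 uses the known concavity of the log-likelihood in the map (Baptista et al. 2020), in a midpoint form familiar from Gaussian concentration and transport inequalities (Maurey 1991; Talagrand 1996).

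### 5.2 Consistency

The likelihood ceiling also controls the fitted map itself.

**Lemma 3** (Stability of the flow). *Let $\hat\tau$ maximize the likelihood over a family of neural flows with compact parameter set. If the family contains $\tau^\circ$ with $D_W(q_{\tau^\circ})\le\eta$, then almost surely*

$$\limsup_n P_n\|\hat\tau-\tau^\circ\|^2\le8\eta .$$

**Theorem 2** (Consistency of **DINE-Gaussian**). *For each $\epsilon>0$ there is an $\eta>0$, depending only on $\epsilon$, $I$ and $d=d_X+d_Y$, with the following property. If the joint model with Gaussian base contains a density $q^\circ$ with $D_{XY}(q^\circ)\le\eta$, then almost surely $|I_n^{\mathcal N}-I|\le\epsilon$ for all large $n$.*

A remark after the proof treats frozen flows with a non-Gaussian base.

### 5.3 Limits of Expressiveness

The hypothesis of Theorem 2 cannot be dropped. The obstruction below is maximal correlation, as in Painsky and Tishby (2017).

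**Example 1.** Let $Z$ be empty and $p(x,y)=1+\cos2\pi(x-y)$ on $[0,1]^2$. Then $I=1-\ln2>0.30$. For every family of neural flows with compact parameter set, $\limsup_n I_n^{\mathcal N}\le\frac12\ln\frac43<0.15$ almost surely.

Theorem 1(b), like the original appeal to universality, gives the pair $(X,Y)$ an unrestricted autoregressive flow. Two marginal flows and a base independent of $Z$ would not always suffice.

**Example 2.** Let $Z$ be uniform on $[0,1]$. Let $(X,Y)$ be uniform on the unit square when $Z<\frac12$, and as in Example 1 otherwise. Then $D_{XY}$ is bounded away from zero over all pairs of flows and all bases independent of $Z$.

## 6 Conclusion

Consistency of **DINE** follows by comparing each fitted likelihood with those of two fixed densities: an explicit Gaussian mixture and the truth. The same comparison gives a finite-sample bound and, through the average of two flows, consistency of **DINE-Gaussian** whenever its joint model is sufficiently expressive.

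## Supplementary Material

Section A is the complete proof of the main theorem. Sections B–D prove the additional results.

### A. Proofs of Consistency

**Proof of Lemma 1** (An explicit competitor).

*Mixtures are neural flows.* Let $g(w,z)=\sum_ja_j\varphi_\sigma((w,z)-\nu_j)$ be a finite mixture with all $a_j>0$. Put $s=(w_{<i},z)$, and let $s_j$ be the matching coordinates of $\nu_j$. Then $g(w_i|s)=\sum_j\pi_j(s)\varphi_\sigma(w_i-\nu_{j,i})$, where

$$\pi_j(s)\ \propto\ a_je^{-\|s-s_j\|^2/2\sigma^2}\ \propto\ \exp\Big(\ln a_j+\frac{\langle s,s_j\rangle}{\sigma^2}-\frac{\|s_j\|^2}{2\sigma^2}\Big).$$

So $g(w|z)=\prod_i g(w_i|w_{<i},z)$ has the form (2), with affine logits and constant means and variances. ReLU networks compute affine maps exactly, since $t=t_+-(-t)_+$.

*Choice of the mixture.* Let $r$ be the dimension of $(W,Z)$. For $0<\sigma<1$, let $[t]$ round each coordinate of $t$ to a nearest multiple of $\sigma^{r+2}$. For a compactly supported density $f$ in dimension at most $r$, set

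$$f_\sigma(v)=\int\varphi_\sigma(v-[t])f(t)\,dt .$$

This is a finite mixture of translates of $\varphi_\sigma$, and the operation commutes with taking marginals. Since $\|\nabla\varphi_\sigma\|_\infty=O(\sigma^{-r-1})$, we have $f_\sigma=f*\varphi_\sigma+O(\sigma)$ uniformly. Hence $f_\sigma\to f$ almost everywhere.

Let $u$ be the uniform density on a cube whose interior contains the support of $W$. On that support $u_\sigma\to u$ uniformly, so there $u_\sigma\ge a$ for some constant $a>0$ and all small $\sigma$. Choose $\delta\in(0,1)$ with $\ln(1-\delta)>-\eta$, and take the finite mixture

$$g(w,z)=(1-\delta)\,p_\sigma(w,z)+\delta\,u_\sigma(w)\,p_\sigma(z).$$

Its conditional density is

$$g(w|z)=(1-\delta)\frac{p_\sigma(w,z)}{p_\sigma(z)}+\delta u_\sigma(w).$$

Let $\sigma\to0$ along a sequence. At $(W,Z)$, the first term tends almost surely to $(1-\delta)p(W|Z)$, and the second keeps $\ln g(W|Z)\ge\ln(\delta a)$. Fatou's lemma gives

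$$\liminf\ \mathbb E\ln g(W|Z)\ge\ell_W+\ln(1-\delta)>\ell_W-\eta .$$

Thus $D_W(g)\le\eta$ for some $\sigma$. ∎

**Proof of Lemma 2** (Likelihood ceiling). The ratio

$$\Lambda(\theta)=\prod_{i=1}^n\frac{q_\theta(W_i|Z_i)}{p(W_i|Z_i)}$$

has mean at most one, because the samples are independent and $q_\theta(\cdot|z)$ has mass one.

Take a maximal $1/n$-separated subset of $\Theta$. By comparing volumes, it has at most $(1+2Kn)^c$ points. Moving $\theta$ to the nearest of them changes $\Lambda(\theta)$ by a factor of at most $e^L$. Therefore

$$\mathbb E\max_\theta\Lambda(\theta)\le e^L(1+2Kn)^c,$$

and Markov's inequality gives the stated bound. The bound is summable in $n$ for each $t>0$. Borel–Cantelli and the strong law for $\ln p(W|Z)$ give the last claim. ∎

**Proof of Theorem 1** (Consistency). We have $\hat\ell_W\ge P_n\ln q^\circ(W|Z)$. The strong law for $\ln q^\circ$ and Lemma 2 give, almost surely,

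$$\ell_W-\eta\le\liminf_n\hat\ell_W\le\limsup_n\hat\ell_W\le\ell_W .$$

Subtracting the cases $W=X$ and $W=Y$ from the case $W=(X,Y)$ proves (a).

For (b), take the three flows of Lemma 1. Larger architectures still represent them, by zeroing spare units and splitting mixture components, and a large enough ball contains their parameters. The final assertion is the case $\eta=\epsilon/3$. ∎

### B. Proof of Sample Complexity

**Proof of Corollary 1.** Put

$$s=M\sqrt{\frac{2\ln(9/\delta)}n},\qquad t=\frac{L+c\ln(1+2Kn)+\ln(9/\delta)}n .$$

By Hoeffding's inequality and Lemma 2, each of

$$P_n\ln q^\circ\ge\ell_W-\eta-s,\qquad P_n\ln p\le\ell_W+s,\qquad\hat\ell_W\le P_n\ln p+t$$

fails with probability at most $\delta/9$. If all hold for all three $W$, then $-\eta-s\le\hat\ell_W-\ell_W\le s+t$. Hence $|I_n-I|\le2\eta+3s+2t$. ∎

### C. Proofs for DINE-Gaussian

**Proof of Lemma 3** (Stability). For each $\tau$ in the family, $\bar\tau=(\tau+\tau^\circ)/2$ is a flow in the sense of Definition 1. The densities $q_{\bar\tau}$ satisfy (A2) for the same reason that the $q_\tau$ do. In (1), apply the parallelogram law to the Gaussian factors and concavity of the logarithm to the derivatives. This gives

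$$\ln q_{\bar\tau}\ge\tfrac12\ln q_\tau+\tfrac12\ln q_{\tau^\circ}+\tfrac18\|\tau-\tau^\circ\|^2 .$$

Average over the sample at $\tau=\hat\tau$, and use $P_n\ln q_{\hat\tau}\ge P_n\ln q_{\tau^\circ}$:

$$\tfrac18P_n\|\hat\tau-\tau^\circ\|^2\le\max_\tau P_n\ln q_{\bar\tau}-P_n\ln q_{\tau^\circ}.$$

By Lemma 2 and the strong law, the upper limit of the right side is at most $D_W(q_{\tau^\circ})\le\eta$. ∎

**Proof of Theorem 2** (Consistency of **DINE-Gaussian**). Assume $\eta\le1$. Let $\tau_X^\circ,\tau_Y^\circ$ be the flows of $q^\circ$, and put

$$U=(U_X,U_Y)=(\tau_X^\circ(X;Z),\tau_Y^\circ(Y;Z)).$$

This vector is bounded and has a density, so its covariance $S$ is positive definite. The marginals of $q^\circ$ are $q_{\tau_X^\circ}$ and $q_{\tau_Y^\circ}$. Marginalizing does not increase divergence, so both have error at most $\eta$.

*Step 1: $G(S)$ is close to $I$.* Let $V$ be $U_X$, $U_Y$ or $U$. Let $\gamma$ be the matching marginal of the base, and $\gamma_V$ the Gaussian with the mean and covariance $S_V$ of $V$. Divergence is invariant under the flows and $\ln(\gamma_V/\gamma)$ is quadratic, so

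$$\eta\ge\mathbb E\ln\frac{p(V|Z)}{\gamma(V)}=\Delta_V+\mathrm{KL}(\gamma_V\|\gamma), \tag{3}$$

where

$$\Delta_V=\mathbb E\ln\frac{p(V|Z)}{\gamma_V(V)}=\mathbb E\ln p(V|Z)+\tfrac12\ln\det(2\pi eS_V).$$

Both terms on the right of (3) are divergences, so both lie in $[0,\eta]$. The Jacobians cancel in the CMI, so $I=I(U_X,U_Y|Z)$. Hence

$$|I-G(S)|=|\Delta_U-\Delta_{U_X}-\Delta_{U_Y}|\le2\eta. \tag{4}$$

*Step 2: $S$ lies in a fixed compact set.* For $V=U_X,U_Y$ the law $\gamma$ is standard Gaussian. By (3), every eigenvalue $\lambda$ of $S_X$ or $S_Y$ satisfies $\lambda-1-\ln\lambda\le2$, so $e^{-3}\le\lambda\le5$. Together with (4), this places $S$ in

$$\mathcal C=\{T\succeq0:\ \operatorname{tr}T\le5d,\ \det T\ge e^{-3d-2I-4}\}.$$

This is a compact set of positive definite matrices that depends only on $d$ and $I$.

*Step 3: $\hat S$ is close to $S$.* Let $A$ and $\hat A$ have as columns the centred samples of $U$ and $\hat U$, divided by $\sqrt n$. Then $AA^\top\to S$ almost surely and $\hat S=\hat A\hat A^\top$. (Normalizing by $n-1$ would not change $G$.) Centring does not increase the Frobenius norm, so Lemma 3 gives $\limsup\|\hat A-A\|_F^2\le16\eta$. Since

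$$\|\hat A\hat A^\top-AA^\top\|_F\le2\|A\|_F\|\hat A-A\|_F+\|\hat A-A\|_F^2,$$

we obtain, almost surely,

$$\limsup_n\|\hat S-S\|_F\le8\sqrt{5d\eta}+16\eta .$$

The function $G$ is uniformly continuous on a neighbourhood of $\mathcal C$. So for $\eta\le\epsilon/4$ small enough in terms of $\epsilon$, $d$ and $I$, eventually $|G(\hat S)-G(S)|\le\epsilon/2$. Adding (4) finishes the proof. ∎

**Remark** (Uncentred moments). Algorithm 1 of Duong and Nguyen does not centre. The proof applies to it with $S_V=\mathbb E VV^\top$, $\gamma_V=\mathcal N(0,S_V)$ and uncentred $A,\hat A$.

**Remark** (Other bases). Suppose the bases have densities $\varphi\,e^{r_b}$ with standard Gaussian marginals, the two flows and $b$ have separate parameters, and (A2) holds. Fitting $b$ after freezing the flows gives the estimate $J_n=\max_bP_nr_b(\hat U)$.

Let $(\tau^\circ_X,\tau^\circ_Y,b^\circ)$ have joint error at most $\eta$, with $r_{b^\circ}$ being $B$-Lipschitz. Since $\hat\ell_X+\hat\ell_Y+J_n$ is a value of the joint log-likelihood, $J_n\le I_n$. In the other direction,

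$$J_n\ge P_nr_{b^\circ}(U)-B\big(P_n\|\hat U-U\|^2\big)^{1/2},$$

and $\mathbb E\,r_{b^\circ}(U)=I-D_{XY}+D_X+D_Y\ge I-\eta$, with the errors evaluated at the competitor. By Theorem 1 and Lemma 3, almost surely all limit points of $J_n$ lie in $[I-\eta-4B\sqrt\eta,\ I+2\eta]$.

### D. Verification of the Examples

**Example 1.** The marginals are uniform, so

$$I=\int_0^1(1+\cos2\pi t)\ln(1+\cos2\pi t)\,dt=1-\ln2 .$$

Let $e_1=\sqrt2\cos2\pi t$ and $e_2=\sqrt2\sin2\pi t$. For $f,g\in L^2[0,1]$,

$$\operatorname{Cov}(f(X),g(Y))=\tfrac12\sum_{j=1}^2\langle f,e_j\rangle\langle g,e_j\rangle .$$

By the Cauchy–Schwarz and Bessel inequalities, every pair of flows has correlation $|\rho|\le\frac12$. Thus $G=-\frac12\ln(1-\rho^2)\le\frac12\ln\frac43$.

On a compact parameter set the variances are bounded below. The first two sample moments converge uniformly, by the strong law on finite nets and Lipschitz continuity. The bound therefore passes to $\limsup_n I_n^{\mathcal N}$. ∎

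**Example 2.** Let $\kappa(\mu)$ be the total variation distance from a law $\mu$ on $\mathbb R^2$ to the closed set of product laws. It is 1-Lipschitz in $\mu$ and invariant under separate homeomorphisms of the two coordinates.

For the model, $\kappa$ therefore has the same value at every $z$. For the data, it is $0$ when $z<\frac12$ and some $\kappa_0>0$ otherwise. So the total variation distance between the true and model conditional laws has mean at least $\kappa_0/2$. The inequalities of Pinsker and Jensen give $D_{XY}\ge\kappa_0^2/2$. ∎
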